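\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}

\newcommand{\FPT}{\textnormal{FPT}}
\newcommand{\W}[1]{\textnormal{W[$#1$]}}
\newcommand{\WP}{\textnormal{W[P]}}
\newcommand{\PSPACE}{\textnormal{PSPACE}}
\newcommand{\paraPSPACE}{\textnormal{para-PSPACE}}
\newcommand{\Lsf}{\mathsf{L}}
\newcommand{\Asf}{\mathsf{A}}
\newcommand{\Vsf}{\mathsf{V}}
\newcommand{\Dsf}{\mathsf{D}}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\post}{\operatorname{post}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ainit}{\mathit{init}}
\newcommand{\acase}{\mathit{case}}
\newcommand{\agoal}{\mathit{goal}}
\newcommand{\aidle}{\mathit{idle}}
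\newcommand{\prob}[1]{\textnormal{\textsc{#1}}}
\newcommand{\casemod}{\prob{CaseMod}}
\newcommand{\scasemod}[1]{$\{#1\}$-\casemod}

\title{A Short Proof of the Parameterized Classification of Plan Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A case-based planner tries to solve a new task by adding steps before and after a stored plan. De Haan, Roubickova and Szeider classified the parameterized complexity of this problem under all combinations of four parameters: the number of added steps, and the numbers of actions, variables and values available to those steps.

We give a shorter proof of their whole classification that assumes no result about planning. The upper bounds in \FPT, \W{1} and \W{2} come from the fact that a variable holds the value last written to it. Three of the four lower bounds come from one simulation of a Turing machine, which has a single kind of action. The fourth is a known short reduction from \prob{Hitting-Set}. Neither first-order model checking nor the hardness of the longest common subsequence problem is needed.
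\end{abstract}

\section{Introduction}

Deciding whether a planning task has a solution is \PSPACE-complete \citep{Bylander94}, so it is natural to try to profit from tasks that have already been solved. In the simplest form of \emph{plan reuse}, a planner moves from the new initial state to the state where a stored plan begins, runs that plan, and then moves on to the new goal. The added steps are called \emph{glue steps}, and they are drawn from a specified set of actions.

\citet{HRS13} asked which restrictions on the glue make this problem tractable. They considered four parameters:
\begin{itemize}
\item[$\Lsf$:] how many glue steps may be used;
\item[$\Asf$:] how many actions the specified set contains;
\item[$\Vsf$:] how many variables these actions mention;
\item[$\Dsf$:] how many values these actions mention.
\end{itemize}
Their main result classifies all sixteen combinations (Theorem~\ref{thm:main} below). The problem is fixed-parameter tractable when the combination contains $\Asf$, or both $\Vsf$ and $\Dsf$. The other six combinations range from \W{1}-complete to \paraPSPACE-complete. Counting the theorems on planning that it imports, their proof consists of a state enumeration, two translations into first-order logic and four separate hardness reductions.

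\paragraph{New Contribution}
We prove the same classification with two short lemmas.

The first lemma expresses the correctness of a plan without mentioning intermediate states: if one step writes a value that a later step cannot accept, some step in between must overwrite it. This condition is already a set of clauses, which gives membership in \W{2}. Once we fix which variables each step writes, it becomes a condition on pairs of steps. That is a clique problem, which gives membership in \W{1} for $\{\Lsf,\Vsf\}$. The lemma replaces both translations into logic.

The second lemma is the classical simulation of a Turing machine by a planning instance, with the parameters recorded: $\Lsf$ measures time, $\Vsf$ measures tape cells, and $\Dsf$ measures symbols and control states. It replaces three of the four hardness reductions. Finally, we place the stored plan at the initial state and not at the goal. Goals can then be partial, and no reduction needs clean-up actions.

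Both lemmas have classical ancestors, credited in Section~\ref{sec:related}. Our contribution is to show that they carry the classification.

\section{Preliminaries}

\paragraph{Planning}
We work in the SAS$^+$ formalism. Let $V$ be a finite set of variables, each with an explicitly listed finite domain. A \emph{partial state} assigns values to some of the variables, and a \emph{state} assigns values to all of them. We regard both as sets of assignments $v\mapsto d$.

An \emph{action} $a=(\pre(a)\Rightarrow\post(a))$ is a pair of partial states. It \emph{writes} the variables on which $\post(a)$ is defined, and it is \emph{applicable} in a state $s$ if $\pre(a)\subseteq s$. In that case $s[a]$ is $s$ overwritten by $\post(a)$; otherwise $s[a]=s$. A \emph{plan} $p$ is a sequence of actions, and $s[p]$ is obtained by applying them in order. A \emph{planning instance} $\Pi=(V,I,G,A)$ has an initial state $I$, a partial state $G$ as its goal, and a set $A$ of actions. A plan $p$ over $A$ \emph{solves} $\Pi$ if $G\subseteq I[p]$.

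\paragraph{Case-Based Planning}
A \emph{case} for $\Pi$ is an instance $(V,J,H,A)$ together with a plan $c$ that solves it. The old goal $H$ plays no role and can be taken to be empty, so we write a case as $(J,c)$.

\paragraph{Parameterized Complexity}
A problem is in \FPT{} if instances of size $n$ with parameter $k$ can be decided in time $f(k)n^{O(1)}$ for a computable $f$. An \emph{fpt-reduction} is a many-one reduction that runs in such time and bounds the new parameter by a computable function of the old one. We use the following textbook facts \citep{DF99,FG06}, in which the parameter is always $k$.

\begin{quote}
\prob{Clique} asks whether a graph has $k$ pairwise adjacent vertices. It is \W{1}-complete.

\prob{Hitting-Set} asks whether some set of at most $k$ elements meets every member of a given family of sets. It is \W{2}-complete.

\prob{Weighted-Sat} asks whether a propositional formula has a satisfying assignment of weight $k$, that is, with exactly $k$ true variables. It is \W{t}-hard for all $t\ge1$, as the canonical complete problems of these classes are special cases of it. For CNF formulas it is \W{2}-complete.
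\end{quote}

A problem in \PSPACE{} is in \paraPSPACE{} under every parameterization. It is \paraPSPACE-hard if it is \PSPACE-hard on instances whose parameter is bounded by a constant \citep{FG03}. We also use the fact that nondeterministic polynomial space equals \PSPACE{} \citep{Savitch70}.

\section{Related Work}\label{sec:related}

\citet{NK95} and \citet{Liberatore05} showed that, in the classical worst case, reusing a plan is no easier than generating one. Plan generation has been analyzed in the parameterized setting by \citet{BCJOS12,BJOS15} and by \citet{KPP13}.

The proof of \citet{HRS13} takes the \W{2}-completeness of bounded-length planning from \citet{BCJOS12}, and obtains \W{1}-membership by analogy with a second theorem of that paper. Both membership arguments rely on characterizations of the W-hierarchy by first-order model checking. For \W{t}-hardness, de Haan et al.\ use four families of actions to encode the longest common subsequence problem, whose hardness is a substantial theorem of \citet{BDFW95}. For \W{1}-hardness they use three further families, and they import \PSPACE-hardness from \citet{BN95}. We retain two parts of this proof: the enumeration of reachable states, for which we supply explicit bounds, and the \prob{Hitting-Set} reduction of B\"ackstr\"om et al.

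Lemma~\ref{lem:last} is a version, for totally ordered plans, of the ``white knight'' criterion of \citet{Chapman87}. Propositional encodings based on such causal conditions were studied by \citet{KMS96} and \citet{MK99}. A different route to \W{2}-membership is offered by the blind multi-tape machines of \citet{CP12}, whose analysis requires a circuit that tracks the tape contents.

Lemma~\ref{lem:tm} is the simulation of \citet{Bylander94}, written with multi-valued variables. The guess-and-check machines to which we apply it are standard in the study of short and space-bounded computations \citep{ADF95,CCDF97,BGNS21}. We describe them below, so the hardness theorems of those papers are not needed.

\section{Parameterized Complexity of Plan Reuse}

\paragraph{Reusing the Case}
The problem to be classified is the following.
\begin{quote}
\casemod

\emph{Instance:} a planning instance $\Pi=(V,I,G,A)$, a case $(J,c)$, a set $A'\subseteq A$, and an integer $M\ge0$ in binary.

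\emph{Question:} Are there plans $g,g'$ over $A'$, of total length at most $M$, such that $I[g]=J$ and $G\subseteq J[c][g']$?
\end{quote}
Here $\Lsf$ stands for $M$ and $\Asf$ for $|A'|$, while $\Vsf$ and $\Dsf$ stand for the numbers of distinct variables and distinct values mentioned in $A'$. For $R\subseteq\{\Lsf,\Asf,\Vsf,\Dsf\}$, the problem $R$-\casemod{} has the sum of the quantities in $R$ as its parameter. Membership results pass to supersets of $R$, and hardness results pass to subsets.

\begin{theorem}[\citealp{HRS13}]\label{thm:main}
For every $R\subseteq\{\Lsf,\Asf,\Vsf,\Dsf\}$, the complexity of $R$-\casemod{} is as follows.
\begin{center}\normalfont
\begin{tabular}{@{}lll@{}}\toprule
$R$ & Complexity & Proof\\\midrule
$\Asf\in R$ or $\{\Vsf,\Dsf\}\subseteq R$ & in \FPT & Proposition~\ref{prop:fpt}\\
$\{\Lsf,\Vsf\}$ & \W{1}-complete & Proposition~\ref{prop:lv}\\
$\{\Lsf\}$, $\{\Lsf,\Dsf\}$ & \W{2}-complete & Proposition~\ref{prop:l}\\
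$\{\Vsf\}$ & \W{t}-hard for all $t\ge1$ & Proposition~\ref{prop:v}\\
$\emptyset$, $\{\Dsf\}$ & \paraPSPACE-complete & Proposition~\ref{prop:d}\\\bottomrule
\end{tabular}
\end{center}
\end{theorem}

All the lower bounds use a case that does nothing.

\begin{observation}\label{obs:trivial}
Given $\Pi=(V,I,G,A)$ and $M$, let $A'=A$ and $J=I$, and let $c$ consist of the single action $(\emptyset\Rightarrow\emptyset)$, which we add to $A$. The resulting instance of \casemod{} is positive if and only if $\Pi$ has a solution of length at most $M$.
\end{observation}
\begin{proof}
Since $J[c]=J=I$, we may take $g$ to be empty, and the condition on $g'$ is that it solves $\Pi$.
\end{proof}

For the upper bounds, we introduce four new actions, kept distinct from those of $A'$:
\[
\ainit=(\emptyset\Rightarrow I),\qquad
\acase=(J\Rightarrow J[c]),\qquad
\agoal=(G\Rightarrow\emptyset),\qquad
\aidle=(\emptyset\Rightarrow\emptyset).
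\]
Let $B_0=\{\ainit\}$, $B_{M+2}=\{\agoal\}$, and $B_i=A'\cup\{\acase,\aidle\}$ for $1\le i\le M+1$. A \emph{schedule} is a sequence $(b_0,\dots,b_{M+2})$ with $b_i\in B_i$ in which $\acase$ occurs exactly once. An action $a$ \emph{threatens} an action $b$ \emph{on} $v$ if $\post(a)$ and $\pre(b)$ both assign a value to $v$ and these values differ.

\begin{lemma}\label{lem:last}
An instance of \casemod{} is positive if and only if some schedule satisfies
\begin{equation}\tag{$*$}\label{eq:star}
\text{whenever $i<j$ and $b_i$ threatens $b_j$ on $v$, some $b_h$ with $i<h<j$ writes $v$.}
\end{equation}
\end{lemma}
\begin{proof}
Given a schedule and $j\ge1$, let $s_j$ be the state obtained by writing $\post(b_0),\dots,\post(b_{j-1})$ in order, regardless of preconditions. In a solution we can replace inapplicable glue steps by $\aidle$, and pad the glue to length $M$ with $\aidle$. So the instance is positive exactly when some schedule has $\pre(b_j)\subseteq s_j$ for all $j\ge1$.

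The value $s_j(v)$ comes from the last $b_i$ with $i<j$ that writes $v$. There is one, because $\ainit$ writes every variable. Hence $s_j$ violates $\pre(b_j)$ at $v$ exactly when this last writer threatens $b_j$ on $v$, which is precisely what \eqref{eq:star} forbids.
\end{proof}

Reading \eqref{eq:star} as a set of clauses gives the first upper bound.

\begin{proposition}\label{prop:l}
\scasemod{\Lsf} and \scasemod{\Lsf,\Dsf} are \W{2}-complete.
\end{proposition}
\begin{proof}
For membership, take a propositional variable $[i,b]$ for each position $i$ and each $b\in B_i$, and the clauses
\begin{align}
&\textstyle\bigvee_{b\in B_i}[i,b]
  &&\text{for each $i$,}\label{eq:one}\\
&\textstyle\bigvee_{h=1}^{M+1}[h,\acase]\quad\text{and}\quad\neg[i,\acase]\vee\neg[j,\acase]
  &&\text{for $1\le i<j\le M+1$,}\label{eq:case}\\
&\textstyle\neg[i,a]\vee\neg[j,b]\vee\bigvee\{[h,e]: i<h<j,\ e\text{ writes }v\}
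  &&\text{if $i<j$ and $a$ threatens $b$ on $v$.}\label{eq:threat}
\end{align}
In the last line $a\in B_i$, $b\in B_j$ and $e\in B_h$. An assignment of weight $M+3$ satisfies \eqref{eq:one} exactly when it selects one action for each position. Then \eqref{eq:case} says that the selection is a schedule, and \eqref{eq:threat} is \eqref{eq:star}. The formula is built in time polynomial in $M$ and the input size, so this is an fpt-reduction to \prob{Weighted-Sat} for CNF formulas.

For hardness, take an instance of \prob{Hitting-Set}. Give each set $S$ of the family a Boolean variable $v_S$, with initial value $0$ and goal value $1$. Give each element $x$ the action $(\emptyset\Rightarrow\{v_S\mapsto1: x\in S\})$. A plan is a solution exactly when the corresponding elements form a hitting set. Apply Observation~\ref{obs:trivial} with $M=k$. The actions mention only the value $1$.
\end{proof}

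Last writers also bound the number of reachable states.

\begin{proposition}\label{prop:fpt}
\scasemod{\Asf} and \scasemod{\Vsf,\Dsf} are in \FPT.
\end{proposition}
\begin{proof}
Fix a state $s$, and consider the states reachable from it by applicable steps from $A'$. In such a state each variable has its value in $s$ or the value given by its last writer. The state is therefore determined by the list of distinct actions used, ordered by their last occurrences. If $|A'|=k$, there are at most $(k+1)^k$ such lists. If instead $A'$ mentions $k$ variables and $d$ values, there are at most $(d+1)^k$ reachable states.

In either case, breadth-first search finds in fpt time the least number $\dist(s,p)$ of glue steps that lead from $s$ to a state containing a given partial state $p$, or finds that there is no such number. Accept if $\dist(I,J)$ and $\dist(J[c],G)$ both exist and their sum is at most $M$.
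\end{proof}

The remaining lower bounds share one construction. A \emph{machine} is a nondeterministic one-tape Turing machine with control states $Q$ and tape alphabet $\Sigma$. A transition $(q,\sigma,q',\sigma',\delta)$ reads $\sigma$ in state $q$, enters $q'$, writes $\sigma'$, and moves by $\delta\in\{-1,0,1\}$. The machine is confined to cells $1,\dots,r$. It starts on cell $1$ and accepts by reaching the state $q_{\mathrm{acc}}$ on cell $1$.

\begin{lemma}\label{lem:tm}
Given a machine, the initial contents of its $r$ cells and a number $M$, we can construct in polynomial time an instance of \casemod{} that is positive if and only if the machine can accept within $M$ steps. Its parameters satisfy
\[
\Lsf=M,\qquad \Vsf\le 2r,\qquad \Dsf\le|Q|+|\Sigma|+1.
\]
\end{lemma}
\begin{proof}
Encode a configuration by variables $x_1,\dots,x_r$ and $y_1,\dots,y_r$. Here $x_i$ is the symbol in cell $i$, and $y_i$ is the control state if the head is on cell $i$ and a new value $\bot$ otherwise. For each transition $(q,\sigma,q',\sigma',\delta)$ and each $i$ with $i,i+\delta\in\{1,\dots,r\}$, take the action
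\[
\{x_i\mapsto\sigma,\ y_i\mapsto q\}\ \Rightarrow\
\{x_i\mapsto\sigma',\ y_{i+\delta}\mapsto q'\}\cup\{y_j\mapsto\bot: j\ne i+\delta\}.
\]
In the encoding of a configuration, the applicable actions perform exactly the legal moves. Let $I$ encode the initial configuration, let $G=\{y_1\mapsto q_{\mathrm{acc}}\}$, and apply Observation~\ref{obs:trivial}.
\end{proof}

We now restrict, in turn, the tape, the size of the machine, and both the tape and the running time.

\begin{proposition}\label{prop:v}
\scasemod{\Vsf} is \W{t}-hard for all $t\ge1$.
\end{proposition}
\begin{proof}
Let $(F,k)$ be an instance of \prob{Weighted-Sat}, where $F$ is built from $X_1,\dots,X_n$ using $\wedge,\vee,\neg$, and $1\le k\le n$. We construct a machine with $k$ initially blank cells that keeps its head position in its control. It first guesses and writes $k$ increasing numbers from $\{1,\dots,n\}$, the indices of the true variables.

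It then evaluates $F$ depth-first, leaving a conjunction at its first false argument and a disjunction at its first true one. At a leaf $X_u$ it scans the tape for $u$. The value of an inner node is determined by the last argument evaluated, so the control need only record the current node and the value just obtained for it, if any. Thus the machine has polynomial size and runs for $O(k|F|)$ steps. It accepts if the root is true. Lemma~\ref{lem:tm}, with this time bound as $M$, gives an equivalent instance with $\Vsf\le2k$.
\end{proof}

\begin{proposition}\label{prop:d}
$\emptyset$-\casemod{} and \scasemod{\Dsf} are \paraPSPACE-complete.
\end{proposition}
\begin{proof}
We can guess the steps of $g$ and then of $g'$ one at a time, storing only the current state and a step counter. So \casemod{} is in \PSPACE.

For hardness, fix a machine that decides a \PSPACE-complete language in polynomial space. Given an input, let $r$ be the space bound and let $M=r|Q||\Sigma|^r$ be the number of configurations. Then $M$ has polynomially many bits and bounds the length of a shortest accepting run. Since the machine is fixed, Lemma~\ref{lem:tm} gives an equivalent instance in which $\Dsf$ is bounded by a constant.
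\end{proof}

\begin{proposition}\label{prop:lv}
\scasemod{\Lsf,\Vsf} is \W{1}-complete.
\end{proposition}
\begin{proof}
For membership, suppose that $A'$ mentions $k$ variables. A \emph{type} prescribes the position of $\acase$ and the set $W_h$ of variables written at each position $h$. Each of the $M$ glue positions writes a subset of the $k$ variables, so we need consider only $(M+1)2^{kM}$ types.

For each type, form a graph whose vertices are the pairs $(i,a)$ such that $a\in B_i$ agrees with the type at position $i$. For $i<j$, join $(i,a)$ to $(j,b)$ if every variable on which $a$ threatens $b$ lies in $\bigcup_{i<h<j}W_h$. A clique of size $M+3$ has one vertex at each position, so these cliques are exactly the schedules of this type that satisfy \eqref{eq:star}. By Lemma~\ref{lem:last}, taking the disjoint union of the graphs is an fpt-reduction to \prob{Clique}.

For hardness, take an instance of \prob{Clique} with parameter $k$. We construct a machine with $k$ initially blank cells that has the vertices as tape symbols. It guesses a vertex for each cell. Then, for each pair $i<j$, it reads cell $i$ into its control, walks to cell $j$, and checks that the two vertices are adjacent. It accepts if all checks succeed. The control holds $i$, $j$, the head position and one vertex, so the machine has polynomial size, and it runs for $O(k^3)$ steps. Lemma~\ref{lem:tm} gives an equivalent instance with $\Lsf=O(k^3)$ and $\Vsf\le2k$.
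\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The rest of the section covers the variants of the problem considered by \citet{HRS13}.

\paragraph{Reusing an infix of the case}
Let $c=(c_1,\dots,c_l)$ and $J_i=J[(c_1,\dots,c_i)]$. In $\casemod^\star$, any infix $(c_p,\dots,c_q)$ with $1\le p\le q\le l$ may be used in place of $c$, and it must be entered in the state $J_{p-1}$. In \emph{generalized infix reuse}, it may be entered in any state from which its steps are applicable in turn.

\begin{corollary}
Theorem~\ref{thm:main} also holds for $\casemod^\star$ and for generalized infix reuse.
\end{corollary}
\begin{proof}
Observation~\ref{obs:trivial} holds for both variants, so the lower bounds do too.

For the upper bounds, replace $\acase$ by a set $K$ of at most $l^2$ actions, one for each usable infix. For $\casemod^\star$, the action is $(J_{p-1}\Rightarrow J_q)$. For generalized reuse, its postcondition consists of the values last written in the infix. Its precondition collects what each step requires of variables not written earlier in the infix. We discard the infix if these requirements are inconsistent, or if some other requirement disagrees with the last preceding write in the infix.

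Lemma~\ref{lem:last} holds with the same proof for schedules that have exactly one step from $K$. The clauses \eqref{eq:case} now select exactly one $[i,\kappa]$ with $\kappa\in K$. A type also prescribes $\kappa$, and the polynomial-space algorithm guesses it. In Proposition~\ref{prop:fpt}, we minimize $\dist(I,s)+\dist(s[\kappa],G)$ over the states $s$ reachable from $I$ and the actions $\kappa\in K$ applicable in $s$.
\end{proof}

\paragraph{Reusing a sequence of actions}
The problem \prob{PlanMod} asks whether inserting at most $M$ steps from $A'$ anywhere in $c$ can produce a solution of $\Pi$. It lies outside Theorem~\ref{thm:main}, and we include the argument of de Haan et al., with a minor change, only for completeness. The class \WP{} consists of the problems decidable in fpt time with $f(k)\log n$ nondeterministic bits, for some computable $f$. Deciding whether a circuit of \textsc{and} and \textsc{not} gates accepts an input of weight at most $k$ is \WP-complete \citep{FG06}.

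\begin{proposition}[\citealp{HRS13}]
$\{\Lsf,\Asf,\Vsf,\Dsf\}$-\prob{PlanMod} is \WP-complete.
\end{proposition}
\begin{proof}
For membership, guess the inserted actions and their positions using $O(M\log n)$ bits, and run the plan.

For hardness, take a Boolean variable for each node of the circuit and one more variable $z$, all initially $0$. The plan $c$ begins with one action $(\{z\mapsto1\}\Rightarrow\{x\mapsto1,z\mapsto0\})$ for each input $x$. It continues with one action for each gate, in topological order, which sets the gate to $1$ if its inputs make it true. The goal is that the output is $1$. Let $A'=\{(\emptyset\Rightarrow\{z\mapsto1\})\}$ and $M=k$. Switching on an input uses up an inserted step, and one inserted step just before its action suffices. So the insertions produce exactly the inputs of weight at most $k$, and the rest of $c$ evaluates the circuit.
\end{proof}

\section{Conclusion}

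We have derived the parameterized classification of plan reuse directly from textbook complete problems. The proof also explains the shape of the classification. The parameters $\Lsf$, $\Vsf$ and $\Dsf$ play the roles of the time, space and size of a machine. The step from \W{1} to \W{2} is caused by the long disjunction in \eqref{eq:threat}, which disappears once we can afford to enumerate the sets of variables written. It would be interesting to know how much of the argument survives with conditional effects, where the variables that an action writes depend on the state.

\end{document}
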